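\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Ki}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\nabla_\theta \ell}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Deep Q-Learning without the Stability Assumption:\\ A Sharp Exploration Threshold and the Limits of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Q-Learning trains a neural network on a trajectory that the network itself steers. Its asymptotic analysis by Ramaswamy and H\"ullermeier assumes that the weights stay bounded. We replace this assumption by a condition on exploration. For $\varepsilon$-greedy policies, the probability of the greedy action must exceed the square of the discount factor, and this threshold is sharp. For networks of any depth and width we bound the weights and the average Q-values, and we show that every positive weight decay keeps the weights bounded. Without weight decay, the time-averaged loss gradient of a ReLU network vanishes at an explicit rate. These statements hold with high probability for small step sizes, and almost surely for normalized ones. Averaging cannot be avoided: bounded iterates can follow a prescribed vector field to any accuracy, so the convergence to an equilibrium asserted in the earlier analysis fails in general. We also obtain almost sure stability of unmodified linear Q-learning with $\varepsilon$-greedy exploration, up to the same threshold.
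\end{abstract}

\section{Introduction}

In reinforcement learning, an agent improves its decisions using data produced by those same decisions. \emph{Deep Q-Learning} \cite{mnih} is among the most widely used algorithms of this kind. It represents the values of state-action pairs by a neural network, the Deep Q-Network (DQN), and moves each value towards a target computed from that network. The update does not descend a fixed objective. It is therefore unclear whether the weights stay bounded, and what they do if so.

Ramaswamy and H\"ullermeier \cite{RH} studied the second question for networks of arbitrary size with smooth activations. Their Theorem~1 asserts that the weights converge to a point at which the loss gradient, averaged over a stationary distribution, is zero. The first question is set aside by their stability assumption (A2), which postulates bounded weights and cannot be checked before training.

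Other results for neural networks restrict the model or change the algorithm. They use wide networks with projection \cite{cai,xu}, realizability \cite{zhang}, a mean-field limit with added noise \cite{settai}, layer normalization with regularization \cite{gallici}, or clipping of the output layer \cite{RBS}. Closest to our approach, Brandfonbrener and Bruna \cite{BB} bound the $\liminf$ of the values along the mean ODE of policy evaluation with homogeneous networks. They leave Q-learning open.

More is known for linear approximation. Sufficiently strong regularization stabilizes the algorithm \cite{lim}. Meyn \cite{meyn} proved almost sure boundedness without regularization, for a sufficiently small exploration rate and a softmax policy whose temperature grows with the norm of the weights. The subsequent works \cite{liu,mehta} use the same type of policy. The discontinuous $\varepsilon$-greedy policy is analyzed in \cite{GT}, with states sampled independently from stationary distributions.

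\paragraph{Our contributions.}
Let $\alpha$ be the discount factor. For $\varepsilon$-greedy exploration over a finite action set $\Ai$, our condition is
\begin{equation}\label{eq:threshold}
1-\varepsilon+\varepsilon/|\Ai|>\alpha^2 .
\end{equation}
For Boltzmann exploration, every fixed temperature is allowed. No mixing or uniqueness of stationary distributions is required.

Our main result, Theorem~\ref{thm:main}, dispenses with the stability assumption. It covers ReLU networks as well as all four activations listed in \cite{RH}. For the unmodified algorithm it bounds the growth of the weights and the time average of $Q^2$. It also shows that the time-averaged loss gradient tends to zero, for ReLU networks of any depth and for all networks with one hidden layer. A damped version holds for the remaining networks. With any positive weight decay, boundedness of the weights becomes a conclusion. To our knowledge, no earlier stability result covers online Q-learning with a finite network whose layers are all trained, without projection, clipping or normalization.

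When the hidden layers are frozen, we obtain almost sure boundedness of $\varepsilon$-greedy linear Q-learning along a single trajectory (Theorem~\ref{thm:linear}). The threshold \eqref{eq:threshold} cannot be improved, either for linear models or for ReLU networks (Theorem~\ref{thm:sharp}).

Finally, for every discount factor and depth, a logistic network can be made to follow a prescribed vector field (Theorem~\ref{thm:universal}). This gives a counterexample to Theorem~1 of \cite{RH} and explains why our conclusions concern averages.

The proofs use energy estimates along the sample path, martingale inequalities \cite{durrett}, and occupation measures in the spirit of \cite{borkar,bianchi}.

\section{PRELIMINARIES}

We consider a Markov decision process (MDP) with state space $\Sb\subset\Rb^k$, finite action set $\Ai$, transition kernel $p$, reward function $r$ and discount factor $\alpha\in(0,1)$. A probability measure $\mu$ on $\Sb\times\Ai$ is \emph{stationary} if
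\[
\mu(dy\times\Ai)=\int p(dy\mid x,a)\,\mu(dx,da).
\]
All norms are Euclidean, and matrices are treated as vectors.

We use two standard facts. A square-integrable martingale converges a.s.\ on the event that the conditional variances of its increments are summable. A martingale with $Z_0=0$ and $|Z_{n+1}-Z_n|\le c_n$, for constants $c_n$, satisfies the Azuma--Hoeffding inequality $\mathbb P(\sup_n|Z_n|>z)\le2\exp(-z^2/(2\sum_n c_n^2))$.

\subsection{Deep Q-Network (DQN)}

A DQN with $L\ge1$ hidden layers and activation $\sigma$ is given by
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l\ \ (1\le l\le L+1),\qquad h_l=\sigma(z_l)\ \ (1\le l\le L),
\]
and $Q(x,a;\theta)$ is the $a$-th entry of $z_{L+1}$. Any entries of the $W_l$ and $b_l$ may be absent, that is, fixed at zero. This includes the action-specific output layers of \cite{RH}. The remaining entries form $\theta\in\Rb^d$. We group them into the overlapping \emph{blocks}
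\[
\theta^l:=(W_l,b_l,b_{l+1},\dots,b_{L+1}),\qquad 1\le l\le L+1 .
\]

\noindent\emph{Note on notation:} A superscript $l$ on any vector in $\Rb^d$ selects block $l$. We fix a Borel version $\sigma'$ of the derivative of $\sigma$, and $\nabla_\theta Q$ is the vector that back-propagation computes with it. The network is called \emph{homogeneous} if $z\sigma'(z)=\sigma(z)$ for all $z$, as for ReLU and leaky ReLU.

\section{DEEP Q-LEARNING}

Fix $x_0$, $\theta_0$ and a weight decay parameter $\lambda\ge0$. The algorithm is
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n+\gamma(n)\bigl[\delta_n\nabla_\theta Q(x_n,a_n;\theta_n)-\lambda\theta_n\bigr].
\end{equation}
For $\lambda=0$ this is the iteration of \cite{RH}. Our notation is as follows.
\begin{enumerate}[label=(\roman*)]
\item The temporal difference is $\delta_n=r(x_n,a_n)+\alpha v_n^+-q_n$, where
\[
q_n=Q(x_n,a_n;\theta_n),\qquad v_n^+=\max_aQ(x_{n+1},a;\theta_n).
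\]
We also write $v_n=\max_aQ(x_n,a;\theta_n)$.
\item The $\sigma$-algebra $\Fi_n$ is generated by the history up to $x_n$, and $\Gi_n$ by the history up to $a_n$. Given $\Gi_n$, the state $x_{n+1}$ has law $p(\cdot\mid x_n,a_n)$.
\item With the sign convention of \cite{RH}, the loss gradient is
\[
\loss(\theta,x,a)=\Bigl(r(x,a)+\alpha\!\int\!\max_{a'}Q(y,a';\theta)\,p(dy\mid x,a)-Q(x,a;\theta)\Bigr)\nabla_\theta Q(x,a;\theta).
\]
We put $g(\theta,x,a)=\loss(\theta,x,a)-\lambda\theta$ and $t_n=\sum_{m<n}\gamma(m)$.
\end{enumerate}

\subsection{Assumptions}

\begin{itemize}
\item[(B1)] The step sizes are positive and nonincreasing, $\gamma(n)$ is $\Fi_n$-measurable, and a.s.\ $\sum\gamma(n)=\infty$ and $\sum\gamma(n)^2<\infty$.
\item[(B2)] $\Sb$ is compact, $r$ is continuous, and $p(\cdot\mid x,a)$ is weakly continuous in $x$.
\item[(B3)] $\sigma$ is Lipschitz, and $\sigma'(z)$ and $z\sigma'(z)-\sigma(z)$ are bounded.
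\item[(B4)] There are constants $\kappa>\alpha^2$ and $D\ge0$ such that $\Eb[q_n^2\mid\Fi_n]\ge\kappa v_n^2-D$ for all $n$.
\end{itemize}

Assumption (B3) is a near-homogeneity condition of the kind used for supervised learning in \cite{caiwu}. It holds for the logistic function, tanh, GELU, SiLU, softplus, ReLU and leaky ReLU.

Assumption (B4) can be read off from the exploration rule. For $\varepsilon$-greedy exploration it holds with $\kappa=1-\varepsilon+\varepsilon/|\Ai|$ and $D=0$, provided \eqref{eq:threshold} holds. For Boltzmann exploration at temperature $\vartheta$, the mean $\bar q=\Eb[q_n\mid\Fi_n]$ satisfies $0\le v_n-\bar q\le\vartheta\log|\Ai|$. Since $v_n^2\le\bar q^2/\kappa+(v_n-\bar q)^2/(1-\kappa)$, (B4) holds with any $\kappa\in(\alpha^2,1)$ and $D=\kappa(\vartheta\log|\Ai|)^2/(1-\kappa)$.

A steady-state inequality of this type is assumed for a fixed behavior policy in \cite{melo}. The idea that nearly greedy behavior produces stability is due to Meyn \cite{meyn}.

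Throughout, we set
\[
R=\max|r|,\qquad \rho=\frac{\alpha}{\sqrt\kappa}<1,\qquad B=\frac{R^2}{1-\rho}+\rho D .
\]
Unless stated otherwise, $C$ denotes a constant that depends only on the architecture and on $\sigma,\Sb,R,\alpha,\kappa,D,\lambda$. It may change from line to line.

\subsection{Properties of the loss gradient}

Each block satisfies Euler's identity, up to an error controlled by the blocks above it. In the homogeneous case, this is the identity behind the layer balancing of \cite{du} and the estimate of \cite{BB}.

\begin{lemma}\label{lem:net}
We have $|Q|\le C(1+\|\theta\|)^{L+1}$ and $\|\nabla_\theta Q\|\le C(1+\|\theta\|)^L$. On $\{\|\theta\|\le M\}$, the function $Q$ is Lipschitz in $\theta$ with constant $C(1+M)^L$. Moreover,
\[
\langle\theta^l,(\nabla_\theta Q)^l\rangle=Q+e_l,\qquad |e_l|\le C\prod_{j>l}(1+\|\theta^j\|).
\]
Here $e_{L+1}=0$, and all $e_l$ vanish if the network is homogeneous.
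\end{lemma}

\begin{proof}
By induction on $l$, we have $\|h_l\|+\|z_l\|\le C(1+\|\theta\|)^l$, and $z_l$ has Lipschitz constant $C(1+M)^{l-1}$ on the ball. Let $d_{L+1}$ be the $a$-th unit vector and $d_l=\operatorname{diag}(\sigma'(z_l))W_{l+1}^\top d_{l+1}$. The gradients with respect to $W_l$ and $b_l$ are $d_lh_{l-1}^\top$ and $d_l$, restricted to the entries present. As $\|d_l\|\le C\prod_{j>l}\|W_j\|$, the gradient bound follows.

The inner product in the statement equals $s_l:=\langle d_l,z_l\rangle+\sum_{j>l}\langle d_j,b_j\rangle$. Thus $s_{L+1}=Q$ and, with entrywise products,
\[
s_l-s_{l+1}=\langle W_{l+1}^\top d_{l+1},\ z_l\sigma'(z_l)-\sigma(z_l)\rangle .
\]
Sum these differences and apply (B3).
\end{proof}

\section{STABILITY AND CONVERGENCE ANALYSIS}

Since the weights may be unbounded, we work with \eqref{eq:alg} directly instead of passing to an ODE. Put
\[
P=2L+2,\qquad \Theta_n=1+\max_{m\le n}\|\theta_m\|,\qquad \eta_n=\gamma(n)\Theta_n^P,\qquad \Ei=\Bigl\{\sum_n\eta_n^2<\infty\Bigr\}.
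\]
Under (B1), the event $\Ei$ contains almost every run with bounded weights. We shall derive our conclusions on $\Ei$ and then show that $\Ei$ occurs. Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:step}
\|\theta_{n+1}-\theta_n\|\le C\eta_n/\Theta_n,\qquad\text{so that }\ \Theta_{n+1}\le C\Theta_n\ \text{ if }\eta_n\le1 .
\end{equation}
The exploration noise is collected in
\[
\xi_n=\Eb[q_n^2\mid\Fi_n]-q_n^2,\qquad Z_N=\sum_{n<N}1_{\{\eta_n\le1\}}\gamma(n)\xi_{n+1}.
\]
Then $Z$ is a $(\Gi_n)$-martingale, and $|Z_{n+1}-Z_n|\le C\min(\eta_n,1)$ by \eqref{eq:step}. All errors on an interval $[m,N]$ will be measured by
\[
\omega_{m,N}=|Z_N-Z_m|+\Bigl(\sum_{n=m}^{N-1}\eta_n^2\Bigr)^{1/2}.
\]
By martingale convergence,
\begin{equation}\label{eq:omega}
\lim_{m\to\infty}\sup_{N\ge m}\omega_{m,N}=0\quad\text{a.s.\ on }\Ei .
\end{equation}
In the next three lemmas, sums without limits run over $m\le n<N$, and the two summability conditions of (B1) are not used.

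The first step compares the targets with the values of the actions taken. The target at time $n$ is almost the greedy value at time $n+1$. Shifting the time index therefore does the work that is usually done by a stationary distribution.

\begin{lemma}\label{lem:target}
If $\omega_{m,N}\le1$, then $\ \kappa\sum\gamma(n)(v_n^+)^2\le\sum\gamma(n)(q_n^2+D)+C\omega_{m,N}$.
\end{lemma}

\begin{proof}
All $\eta_n$ in the range are at most $1$. Lemma~\ref{lem:net} and \eqref{eq:step} give $|v_n^+-v_{n+1}|\le C\eta_n\Theta_n^{L-1}$, so $\gamma(n)|(v_n^+)^2-v_{n+1}^2|\le C\eta_n^2$. By (B4), $\kappa v_{n+1}^2\le q_{n+1}^2+D+\xi_{n+1}$. It remains to replace $q_{n+1}$ by $q_n$.

Fix $C_1$ such that $q_n^2\le C_1\Theta_n^P$ for all $n$. By \eqref{eq:step},
\[
0\le(\gamma(n)-\gamma(n+1))\Theta_{n+1}^P=\eta_n-\eta_{n+1}+\gamma(n)(\Theta_{n+1}^P-\Theta_n^P)\le\eta_n-\eta_{n+1}+C\eta_n^2 .
\]
Consequently,
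\[
\sum\gamma(n)q_{n+1}^2\le\sum\gamma(n)q_n^2+\gamma(N)q_N^2+C_1(\eta_m-\eta_N)+C\sum\eta_n^2 .
\]
Here $\gamma(N)q_N^2\le C_1\eta_N$. For $m<N$, both $\eta_m$ and $\sum\eta_n^2$ are at most $\omega_{m,N}$.
\end{proof}

This leads to an energy inequality for each block. Write $e_{l,n}$ for the value of $e_l$ at $(\theta_n,x_n,a_n)$.

\begin{lemma}\label{lem:energy}
If $\omega_{m,N}\le1$, then for every $l$,
\begin{multline}\label{eq:energy}
\|\theta_N^l\|^2-\|\theta_m^l\|^2+\sum\gamma(n)\bigl(2\lambda\|\theta_n^l\|^2+(1-\rho)q_n^2\bigr)\\
\le B(t_N-t_m)+2\sum\gamma(n)|\delta_ne_{l,n}|+C\omega_{m,N}.
\end{multline}
Furthermore,
\begin{equation}\label{eq:td}
\sum\gamma(n)|\delta_n|\le C\bigl(1+\|\theta_m^{L+1}\|^2+t_N-t_m\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:net} and \eqref{eq:step},
\[
\|\theta_{n+1}^l\|^2-\|\theta_n^l\|^2\le2\gamma(n)\bigl(\delta_nq_n+\delta_ne_{l,n}-\lambda\|\theta_n^l\|^2\bigr)+C\eta_n^2 .
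\]
We have $2R|q|\le R^2/(1-\rho)+(1-\rho)q^2$ and $2\alpha qv\le\rho q^2+\rho\kappa v^2$. Hence
\[
2\delta_nq_n\le\frac{R^2}{1-\rho}-q_n^2+\rho\kappa(v_n^+)^2 .
\]
Summation and Lemma~\ref{lem:target} give \eqref{eq:energy}. For \eqref{eq:td}, use $|\delta_n|\le R+1+q_n^2+(v_n^+)^2$, then Lemma~\ref{lem:target}, and then \eqref{eq:energy} with $l=L+1$, where $e_{L+1}=0$.
\end{proof}

We now bound the blocks one after another, starting at the output. The same order is used in \cite{RBS} for a clipped algorithm. Define
\[
T_n=\begin{cases}1+t_n,&\lambda=0,\\1,&\lambda>0,\end{cases}
\qquad
\beta_l=\begin{cases}\frac12,&\text{homogeneous networks},\\[2pt] \frac12\bigl(\frac32\bigr)^{L+1-l},&\text{all other networks}.\end{cases}
\]

\begin{lemma}\label{lem:growth}
Let $m_0\le N_0\le\infty$, and suppose that $\omega_{m,N}\le1$ for all integers $m_0\le m\le N\le N_0$. Then $\|\theta_N^l\|\le C'T_N^{\beta_l}$ for all $l$ and all such $N$. The constant $C'$ depends only on $\|\theta_{m_0}\|$ and on the quantities on which $C$ depends.
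\end{lemma}

\begin{proof}
We use downward induction on $l$. Let $\lambda=0$ and take $m=m_0$. If $e_l=0$, then \eqref{eq:energy} gives $\|\theta_N^l\|^2\le C'T_N$. This covers $l=L+1$ and all blocks of a homogeneous network. Otherwise, Lemma~\ref{lem:net}, the induction hypothesis and \eqref{eq:td} turn \eqref{eq:energy} into
\[
\|\theta_N^l\|^2\le C'T_N^{1+\sum_{j>l}\beta_j}=C'T_N^{2\beta_l}.
\]
Now let $\lambda>0$. We claim that for $m_0\le m\le N\le N_0$,
\begin{equation}\label{eq:diss}
\|\theta_N^l\|^2-\|\theta_m^l\|^2+2\lambda\sum\gamma(n)\|\theta_n^l\|^2\le A(t_N-t_m)+A'
\end{equation}
with $A,A'\le C'$. For $l=L+1$ this follows from \eqref{eq:energy}. For smaller $l$ it follows from \eqref{eq:energy} and \eqref{eq:td}, because the induction hypothesis bounds $|e_{l,n}|$ and $\|\theta_m^{L+1}\|$. If $N_0>m_0$, then $\gamma(m_0)\le\eta_{m_0}\le1$, and Lemma~\ref{lem:seq} of Appendix~\ref{app:tech} bounds block $l$. The case $N_0=m_0$ is trivial.
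\end{proof}

The long-run behavior of training is described by the occupation measures
\[
\mu_N=\frac1{t_N}\sum_{n<N}\gamma(n)\,\mathrm{Dirac}_{(\theta_n,x_n,a_n)}\qquad\text{on }\Rb^d\times\Sb\times\Ai .
\]

\begin{lemma}\label{lem:avg}
Let $f\in C^2(\Rb^d)$ have bounded Hessian, let $\chi:\Rb^d\to\Rb$ be bounded and Lipschitz, and let $\varphi\in C(\Sb)$. Almost surely on $\Ei$, as $N\to\infty$,
\begin{gather}
t_N\int\langle\nabla f(\theta),g(\theta,x,a)\rangle\,d\mu_N=f(\theta_N)+O(1),\label{eq:closed}\\
t_N\int\chi(\theta)\Bigl(\varphi(x)-\int\varphi(y)\,p(dy\mid x,a)\Bigr)d\mu_N=O(1).\label{eq:stat}
\end{gather}
\end{lemma}

\begin{proof}
Write $\theta_{n+1}-\theta_n=\gamma(n)(g(\theta_n,x_n,a_n)+\psi_n)$. Then $\Eb[\psi_n\mid\Gi_n]=0$ and $\|\psi_n\|\le C\Theta_n^{P-1}$. Expand $f(\theta_{n+1})-f(\theta_n)$ to first order. The remainders are $O(\eta_n^2)$, and the martingale increments $\gamma(n)\langle\nabla f(\theta_n),\psi_n\rangle$ are $O(\eta_n)$. Both series converge a.s.\ on $\Ei$, which proves \eqref{eq:closed}.

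If $\varphi(x_n)$ is replaced by $\varphi(x_{n+1})$, the left side of \eqref{eq:stat} becomes a convergent martingale. The total variation of the sequence $\gamma(n)\chi(\theta_n)$ is $O(\gamma(0)+\sum_n\eta_n^2)$ by \eqref{eq:step}. Summation by parts therefore shows that the replacement changes the sum by $O(1)$.
\end{proof}

We can now state the main result. Parts (I) and (II) show that $\Ei$ occurs, and part (III) describes training on $\Ei$.

\begin{theorem}\label{thm:main}
Assume (B2)--(B4), and let $\lambda\ge0$ and $\theta_0$ be arbitrary.
\begin{enumerate}[label=(\Roman*)]
\item There are $K,c>0$, independent of the step sizes, with the following property. Suppose the step sizes are deterministic, satisfy (B1), and
\[
\Gamma:=\sum_n\gamma(n)^2\,T_n^{2P\beta_1}<\infty .
\]
Then, with probability at least $1-2e^{-c/\Gamma}$, we have $\Theta_n\le KT_n^{\beta_1}$ for all $n$, and $\Ei$ occurs.
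\item If $\gamma(n)=\bar\gamma(n)/\Theta_n^P$, where $\bar\gamma$ is any deterministic sequence satisfying (B1), then $\gamma$ satisfies (B1) and $\Ei$ has probability one.
\item Under (B1), the following hold almost surely on $\Ei$.
\begin{enumerate}[label=(\alph*)]
\item $\|\theta_n^l\|=O(T_n^{\beta_l})$ for all $l$. If $\lambda>0$, then $\limsup\|\theta_n\|\le C$. In that case $\limsup\|\theta_n^l\|^2\le B/(2\lambda)$ for $l=L+1$, and for all $l$ if the network is homogeneous.
\item $\limsup_N\int Q^2\,d\mu_N\le B/(1-\rho)$. For $\varepsilon$-greedy exploration the bound is $R^2/(1-\rho)^2$.
\item For every block $l$ and every coordinate $i$,
\[
\int g^l\,d\mu_N=O\Bigl(\frac{T_N^{\beta_l}}{t_N}\Bigr),\qquad
\int\frac{g_i}{\sqrt{1+\theta_i^2}}\,d\mu_N=O\Bigl(\frac{\log t_N}{t_N}\Bigr).
\]
\item Every weak limit point of the state-action marginals of $\mu_N$ is stationary.
\item Suppose that $\sigma\in C^1$ and that the weights are bounded, the latter being automatic if $\lambda>0$. Then $(\mu_N)$ is tight. For every limit point $\mu=\nu(d\theta)\mu_\theta(dx,da)$, the measure $\mu_\theta$ is stationary for $\nu$-a.e.\ $\theta$, and
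\[
\int\langle\nabla f(\theta),g(\theta,x,a)\rangle\,d\mu=0\qquad\text{for all }f\in C^1(\Rb^d).
\]
In particular, if $\theta_n\to\theta_\infty$, then $\mu_{\theta_\infty}$ is stationary and $\int g(\theta_\infty,x,a)\,d\mu_{\theta_\infty}=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Take $C'$ from Lemma~\ref{lem:growth} with $m_0=0$, and put $K=1+(L+1)C'$. Let $\tau$ be the first $n$ with $\Theta_n>KT_n^{\beta_1}$. For $n<\tau$ we have $\eta_n\le\gamma(n)(KT_n^{\beta_1})^P$, and the squares of these deterministic bounds sum to $K^{2P}\Gamma$. By Azuma--Hoeffding, there is $c>0$ such that
\[
\mathbb P\Bigl(\sup_N|Z_{N\wedge\tau}|>\tfrac14\Bigr)\le2e^{-c/\Gamma}.
\]
We may take $c\le(\log2)/(4K^{2P})$. The assertion is then empty unless $K^{2P}\Gamma\le\frac14$, which we assume. Outside the displayed event, $\omega_{m,N}\le1$ for all $m\le N\le\tau$. If $\tau$ were finite, Lemma~\ref{lem:growth} would give $\Theta_\tau\le KT_\tau^{\beta_1}$, a contradiction. Thus $\tau=\infty$ and $\sum_n\eta_n^2\le\frac14$.

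(II) The step sizes are adapted, nonincreasing and square summable, and $\eta_n=\bar\gamma(n)$. So $\Ei$ always occurs. By \eqref{eq:omega} and Lemma~\ref{lem:growth}, $\Theta_n=O(T_n^{\beta_1})$ a.s. If $t_n$ were bounded, then $\Theta_n$ would be bounded, and $\sum\bar\gamma(n)=\infty$ would force $t_n\to\infty$. Hence (B1) holds.

(III) By \eqref{eq:omega}, Lemmas~\ref{lem:energy} and \ref{lem:growth} apply with $N_0=\infty$ and any sufficiently large $m_0$. This gives the first claim of (a).

Let $\lambda>0$. If $e_l=0$, then \eqref{eq:diss} holds with $A=B$, and with $A'$ arbitrarily small once $m_0$ is large. Lemma~\ref{lem:seq} gives the bound $B/(2\lambda)$. For the other blocks, suppose that all blocks above $l$ have $\limsup$ at most $C$. For large $m_0$, \eqref{eq:energy} and \eqref{eq:td} then give \eqref{eq:diss} with $A,A'\le C$, and Lemma~\ref{lem:seq} bounds the $\limsup$ of block $l$. This proves (a).

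For (b), take $l=L+1$ and $m=m_0$ in \eqref{eq:energy}, and divide by $t_N$. For (c), apply \eqref{eq:closed} to $f(\theta)=\theta_i$ and to $f(\theta)=\operatorname{arsinh}\theta_i$, and use (a). For (d), apply \eqref{eq:stat} with $\chi=1$ and with $\varphi$ in a countable dense subset of $C(\Sb)$.

In (e), all $\mu_N$ are supported in one compact set. The function $g$ is continuous, by (B2) and the uniform continuity of $Q$ on compact sets. Pass to the limit in \eqref{eq:closed} for a countable family of compactly supported smooth $f$ that is dense in $C^1$ on every ball. This gives the integral identity. Pass to the limit in \eqref{eq:stat} for the above $\varphi$ and a countable family of $\chi$ that is dense in the continuous functions on every ball. This gives stationarity of $\mu_\theta$ for $\nu$-a.e.\ $\theta$. If $\theta_n$ converges, then $\nu$ is a point mass, and linear $f$ yield the last claim.
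\end{proof}

\subsection{On the scope of the theorem}

Let $\gamma(n)=\gamma_0(n+1)^{-b}$ with $\gamma_0\le1$. If $\lambda>0$, part (I) allows every $b\in(\frac12,1]$. If $\lambda=0$, it allows $1-1/(2P\beta_1+2)<b\le1$. In both cases $\Gamma=O(\gamma_0^2)$, so the exceptional probability is exponentially small in $\gamma_0^{-2}$. For $\alpha=0.99$, condition \eqref{eq:threshold} admits every $\varepsilon\le0.0199$.

For the unmodified algorithm, part (c) is the equation of \cite{RH} in time-averaged form:
\[
\int\loss\,d\mu_N=\begin{cases}O(t_N^{-1/2})&\text{for homogeneous networks of any depth},\\ O(t_N^{-1/4})&\text{for all networks with }L=1.\end{cases}
\]
For deeper non-homogeneous networks with $\lambda=0$, we obtain the undamped statement only for the top two layers. On any run with bounded weights, \eqref{eq:closed} gives the rate $O(1/t_N)$ for all layers.

Boundedness cannot be added to the conclusions when $\lambda=0$. Take one action, $\alpha=\frac12$, a state that alternates between $0$ and $1$, and $r(x)=x$. Let $Q_x=w\sigma(ux)$ with the logistic $\sigma$. Under the only stationary measure, the mean of $g$ is $\frac12\nabla f$, where
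\[
f=Q_1+\tfrac12\bigl(Q_0Q_1-Q_0^2-Q_1^2\bigr).
\]
This function has no critical point. If $w=0$, then $\partial_wf=\sigma(u)>0$. If $w\ne0$ and $\partial_uf=0$, then $\partial_wf=w(\sigma(u)-1)/4\ne0$. Bounded weights would give $\int\|\nabla f\|^2d\nu=0$ by (e), which is impossible. In this example the stability assumption of \cite{RH} fails for every initialization and all step sizes satisfying (B1), while Theorem~\ref{thm:main} applies.

\section{Extension to frozen hidden layers, and sharpness of (B4)}

If only the output layer is trained, then $Q(x,a;\theta)=\langle\theta,\phi(x,a)\rangle$ for a fixed feature map $\phi$. In this case the step sizes need not be small. Write $\phi_n=\phi(x_n,a_n)$, and suppose that for some integer $H\ge1$ and some $c_0\ge0$,
\begin{equation}\label{eq:pe}
\Eb\Bigl[\frac1H\sum_{j=0}^{H-1}\phi_{n+j}\phi_{n+j}^\top\Bigm|\Fi_n\Bigr]\succeq c_0I\qquad\text{for all }n .
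\end{equation}
This always holds with $c_0=0$. It holds with $c_0>0$ for $\varepsilon$-greedy exploration with $\varepsilon>0$, if $\Sb$ is finite, the uniform policy gives an irreducible chain, and the features span $\Rb^d$. Indeed, every state-action pair is then visited within $|\Sb|$ steps with conditional probability bounded away from zero.

\begin{theorem}\label{thm:linear}
Let $\phi$ and $r$ be bounded and measurable. Assume (B1) with deterministic step sizes, (B4) and \eqref{eq:pe}. If $\Lambda:=2\lambda+(1-\rho)c_0>0$, then for every $\theta_0$,
\[
\limsup_{n\to\infty}\|\theta_n\|^2\le B/\Lambda\qquad\text{a.s.}
\]
In particular, in the finite setting just described, $\varepsilon$-greedy linear Q-learning with $\lambda=0$ is a.s.\ bounded whenever \eqref{eq:threshold} holds.
\end{theorem}

Reversing the inequality in \eqref{eq:threshold} destroys both stability theorems.

\begin{theorem}\label{thm:sharp}
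Let $|\Ai|\ge2$ and $\kappa:=1-\varepsilon+\varepsilon/|\Ai|<\alpha^2$. There are a finite irreducible MDP with $\Sb\subset[0,1]$ and $r=0$, and a number $\bar c>0$, such that the following hold for $\varepsilon$-greedy exploration and deterministic step sizes satisfying (B1).
\begin{enumerate}[label=(\alph*)]
\item Let $Q(x,a;w)=w_ax$, with initial weights $(1,0,\dots,0)$. If $0\le\lambda<\bar c$ and $\gamma(0)\le\frac14$, then $t_n^{-1}\log\|\theta_n\|\to\bar c-\lambda$ a.s.
\item Let $Q(x,a;u,w)=w_a\max(ux,0)$. For every $\lambda\ge0$ there are $\theta_0$ and $t^*<\infty$ such that, for every $M$,
\[
\mathbb P\bigl(\|\theta_n\|>M\text{ for some $n$ with }t_n\le t^*\bigr)\to1\qquad\text{as }\sum_n\gamma(n)^2\to0 .
\]
\end{enumerate}
\end{theorem}

Part (a) rules out the conclusion of Theorem~\ref{thm:linear}, and part (b) rules out that of Theorem~\ref{thm:main}(I). Both theorems of this section are proved in Appendix~\ref{app:proofs}.

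\section{Why the averages cannot be replaced by a limit}\label{sec:universal}

Temporal-difference learning can diverge with specially constructed approximators \cite{TVR,BB}, and linear Q-learning can chatter between policies \cite{GT}. We show that a standard network can have essentially arbitrary bounded dynamics, even with a single action.

Let $\sigma$ be the logistic function. For a state $y=(x,s)\in\Rb^k\times\Rb$ and weights $\theta=(u,w)\in\Rb^k\times\Rb^{L+1}$, consider the network with one unit per layer,
\begin{equation}\label{eq:chain}
h_1=\sigma(\langle u,x\rangle+w_{(0)}s),\qquad h_{l+1}=\sigma(w_{(l)}h_l),\qquad Q(y;\theta)=w_{(L)}h_L .
\end{equation}
Write $\one=(1,\dots,1)\in\Rb^{L+1}$.

\begin{theorem}\label{thm:universal}
Let $\alpha\in(0,1)$, $L\ge1$ and $\Delta>0$. Let $\Phi\in C^2(\Rb^k)$ be such that $U=\{\Phi\le0\}$ is compact. Let $V$ be a continuous vector field on $\Rb^k$ with $\langle\nabla\Phi,V\rangle<0$ on $\{\Phi=0\}$. Then there are a one-action MDP that moves deterministically around a finite cycle, a closed ball $\mathcal B$ centered at $\one$, and numbers $c,\lambda_0>0$ such that the following hold for the network \eqref{eq:chain} and all $\lambda\in[0,\lambda_0]$.
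\begin{enumerate}[label=(\alph*)]
\item The mean $\bar g=(\bar g_u,\bar g_w)$ of $g$ over the cycle satisfies $\|\bar g_u(u,w)-cV(u)\|<c\Delta$ on $\Ki=U\times\mathcal B$.
\item Suppose that $\Phi(u_0)<0$, that $w_0$ is interior to $\mathcal B$, and that the step sizes satisfy (B1) with $\sum\gamma(n)^2$ sufficiently small. Then $\theta_n\in\Ki$ for all $n$. Moreover, there are numbers $o_m\to0$ such that for all $m\le N$,
\[
\Bigl\|u_N-u_m-c\sum_{n=m}^{N-1}\gamma(n)V(u_n)\Bigr\|\le c\Delta(t_N-t_m)+o_m .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\begin{corollary}
For every $\alpha\in(0,1)$ and $L\ge1$, there is an instance of \eqref{eq:alg} with $\lambda=0$ that satisfies assumptions (A1)--(A5) of \cite{RH} and in which the weights do not converge. Moreover, $\int\loss(\theta,x,a)\,d\mu\ne0$ for every limit point $\theta$ of the weights and every stationary $\mu$.
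\end{corollary}

\begin{proof}
Take $k=2$, $\Phi(u)=(\|u\|^2-2)^2-1$ and $V(u)=(2-\|u\|^2)u+u^\perp$, where $u^\perp$ is $u$ rotated by a right angle. On $\{\Phi=0\}$ we have $\langle\nabla\Phi,V\rangle=-4\|u\|^2<0$. On $U$ we have $\|V\|\ge1$. With $\Delta=\frac12$, Theorem~\ref{thm:universal} confines the weights to a compact set on which $\bar g\ne0$. The uniform measure on the cycle is the only stationary one, so Theorem~\ref{thm:main}(III)(e) excludes convergence.

The setting of \cite{RH} has a full Euclidean state space. Let $y_i$ be the states of the cycle, and choose a continuous partition of unity $\chi_i$ on $\Rb^3$ with $\chi_i(y_i)=1$. Extend the MDP by $p(\cdot\mid y)=\sum_i\chi_i(y)\,\mathrm{Dirac}_{y_{i+1}}$ and $r(y)=\sum_i\chi_i(y)r(y_i)$. This changes neither the run nor the stationary measure. The step sizes satisfy (B1), the weights and states are bounded, $p$ and $r$ are continuous, and $\sigma$ is bounded and smooth. These are (A1)--(A5).
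\end{proof}

The proof in \cite{RH} relies on the statement that an ODE trajectory confined to a compact set converges to an equilibrium, which fails for periodic orbits. Its conclusion is correct on runs that do converge, as in Theorem~\ref{thm:main}(III)(e).

\section{CONCLUSION}

The stability assumption in the analysis of Deep Q-Learning can be replaced by a checkable condition on exploration, with a sharp threshold for $\varepsilon$-greedy policies. Under this condition the values are bounded on average, and any positive weight decay bounds the weights. Convergence of the weights does not follow, even from boundedness. We have not treated equality in \eqref{eq:threshold}, replay buffers or target networks. It also remains open whether the undamped average gradient vanishes in the lower layers of deep non-homogeneous networks when $\lambda=0$.

\appendix

\section{Appendix: Technical lemmas}\label{app:tech}

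\begin{lemma}\label{lem:seq}
Let $y_n\ge0$, $\Lambda>0$ and $A,A'\ge0$, and let $\gamma$ be positive and nonincreasing. Suppose that for all $m_0\le m\le N\le N_0$,
\[
y_N-y_m+\Lambda\sum_{n=m}^{N-1}\gamma(n)y_n\le A(t_N-t_m)+A' .
\]
Then $y_N\le\max(y_{m_0},A/\Lambda)+A\gamma(m_0)+A'$ in this range. If $N_0=\infty$, $t_n\to\infty$ and $\gamma(n)\to0$, then $\limsup y_n\le A/\Lambda+A'$.
\end{lemma}

\begin{proof}
Let $m$ be the last index in $[m_0,N]$ with $\Lambda y_m\le A$, or $m=m_0$ if there is none. Then $\Lambda y_n>A$ for $m<n<N$, so $y_N\le y_m+A\gamma(m)+A'$. This is the first claim.

For the second, let $A_1>A$. We have $\Lambda y_m\le A_1$ infinitely often, since otherwise $(A_1-A)(t_N-t_m)\le y_m+A'$ for some $m$ and all $N\ge m$. Repeat the first argument with $A_1$ in place of $A$. Now $m\to\infty$ as $N\to\infty$, so $\limsup y_n\le A_1/\Lambda+A'$. Let $A_1\downarrow A$.
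\end{proof}

The next lemma concerns the network \eqref{eq:chain}. Its first part is the classical argument of \cite{leshno}.

\begin{lemma}\label{lem:dense}
(a) The functions $\varphi_y(u):=Q(y;u,\one)$, $y\in\Rb^{k+1}$, span a dense subspace of $C^1$ on every closed ball.

(b) The vectors $\nabla_wQ((0,s);u,\one)$, $s\in\Rb$, do not depend on $u$ and span $\Rb^{L+1}$.
\end{lemma}

\begin{proof}
(a) We have $\varphi_{(x,s)}(u)=F(\langle u,x\rangle+s)$, where $F$ is the $L$-fold composition of $\sigma$. The closed span contains all derivatives with respect to $x$ at $x=0$. These are the functions $u^jF^{(|j|)}(s)$ for multi-indices $j$. As $F$ is bounded and nonconstant, none of its derivatives vanishes identically. So the closed span contains all polynomials.

(b) At $x=0$ and $w=\one$, put $h_0=s$, so that $h_{l+1}=\sigma(h_l)$. Then
\[
\partial Q/\partial w_{(l)}=h_l\prod_{j=l+1}^Lh_j(1-h_j),\qquad 0\le l\le L .
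\]
Suppose these functions of $s$ satisfy a nontrivial linear relation, and let $l$ be the smallest index in it. Then $l<L$, because $h_L>0$. Use $h=h_{l+1}$ as the variable. Each $h_j$ with $j>l$ is a real-analytic function of $h$ on all of $\Rb$, whereas $h_l=\log(h/(1-h))$. The relation thus reads
\[
F_1(h)\log\frac h{1-h}=F_2(h),
\]
with $F_1,F_2$ analytic on $\Rb$ and $F_1\not\equiv0$. It holds on an interval, hence on $(0,1)$. As $h\downarrow0$, the quotient $F_2/F_1$ is either zero or asymptotic to a constant times an integer power of $h$. The logarithm is neither.
\end{proof}

\section{Appendix: Missing proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:linear}}

In this proof, $C$ may also depend on $\phi$, $H$ and $\gamma(0)$, and sums without limits run over $m\le n<N$. We have $\|\theta_{n+1}-\theta_n\|\le C\gamma(n)\Theta_n$ and $\Theta_{n+1}\le C\Theta_n$. Call a quantity indexed by $m\le N$ \emph{negligible} if its absolute value is at most $o_m\Theta_N^2$, where $o_m\downarrow0$ a.s. Examples are $\gamma(m)\Theta_N^2$ and $\sum(\gamma(n)^2+\gamma(n)-\gamma(n+1))\Theta_n^2$.

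Suppose that $\zeta_n$ is $\Fi_{n+j}$-measurable for a fixed $j\ge1$, that $\Eb[\zeta_n\mid\Fi_n]=0$, and that $|\zeta_n|\le C\Theta_n^2$. Then $\sum\gamma(n)\zeta_n$ is negligible. Indeed, $S_N=\sum_{n<N}\gamma(n)\zeta_n/\Theta_n^2$ converges a.s., because each residue class of $n$ modulo $j$ contributes an $L^2$-bounded martingale. Since $\Theta_n$ is nondecreasing, summation by parts gives
\[
\Bigl|\sum\gamma(n)\zeta_n\Bigr|\le\Theta_N^2\max_{m\le n\le N}|S_N-S_n| .
\]

Apply this to $\zeta_n=\xi_{n+1}$. Note also that $|(v_n^+)^2-v_{n+1}^2|\le C\gamma(n)\Theta_n^2$, and that for fixed $j$,
\begin{equation}\label{eq:shift}
\Bigl|\sum\gamma(n)(q_{n+j}^2-q_n^2)\Bigr|\le C\gamma(m)\Theta_N^2 .
\end{equation}
Together with (B4), these facts give the inequality of Lemma~\ref{lem:target} with a negligible error. Since $\langle\theta,\nabla_\theta Q\rangle=Q$, the computation of Lemma~\ref{lem:energy} yields
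\[
\|\theta_N\|^2-\|\theta_m\|^2+\sum\gamma(n)\bigl(2\lambda\|\theta_n\|^2+(1-\rho)q_n^2\bigr)\le B(t_N-t_m)+o_m\Theta_N^2 .
\]

Next put $X_n=H^{-1}\sum_{j<H}\langle\theta_n,\phi_{n+j}\rangle^2$. We have $|\langle\theta_n,\phi_{n+j}\rangle^2-q_{n+j}^2|\le C\gamma(n)\Theta_n^2$. By \eqref{eq:shift}, the sum $\sum\gamma(n)(X_n-q_n^2)$ is therefore negligible. So is $\sum\gamma(n)(X_n-\Eb[X_n\mid\Fi_n])$, and \eqref{eq:pe} gives $\Eb[X_n\mid\Fi_n]\ge c_0\|\theta_n\|^2$. Hence, with a new sequence $o_m$,
\[
\|\theta_N\|^2-\|\theta_m\|^2+\Lambda\sum\gamma(n)\|\theta_n\|^2\le B(t_N-t_m)+o_m\Theta_N^2 .
\]

Choose $m_0$ with $o_{m_0}\le\frac14$. For every finite $N_0\ge m_0$, Lemma~\ref{lem:seq} gives $\max_{n\le N_0}\|\theta_n\|^2\le C''+\frac14\Theta_{N_0}^2$, with a random $C''$ that does not depend on $N_0$. Since $\Theta_{N_0}^2\le2+2\max_{n\le N_0}\|\theta_n\|^2$, it follows that $\sup_n\Theta_n^2\le4+4C''$. Finally, apply the second part of Lemma~\ref{lem:seq} with $A'=o_{m_0}\sup_n\Theta_n^2$, and let $m_0\to\infty$. \qed

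\subsection{Proof of Theorem~\ref{thm:sharp}}

The construction chains together expanding transitions of the type used in \cite{TVR96}. Choose an integer $J$ with $J(\alpha/\sqrt\kappa-1)>1$. The states are $0$ and $x^{(j)}=\kappa^{(J-j)/2}$ for $0\le j\le J$. From $0$, every action leads to $x^{(0)}$. For $j<J$, action $1$ leads from $x^{(j)}$ to $x^{(j+1)}$. All other transitions lead to $0$. Ties are broken in favor of action $1$.

Consider the irreducible state-action chain obtained when action $1$ is greedy everywhere. Its stationary law gives $x^{(j)}$ mass $\pi_0\kappa^j$, for some $\pi_0>0$. The quantity
\[
c_n=1_{\{a_n=1\}}\,x_n(\alpha x_{n+1}-x_n)\in[-1,1]
\]
is a function of $(x_n,a_n)$, with stationary mean
\[
\bar c=\pi_0\kappa^{J+1}\bigl(J(\alpha/\sqrt\kappa-1)-1\bigr)>0 .
\]
The Poisson equation of this finite chain writes $c_n-\bar c$ as a bounded martingale difference plus the increment of a bounded sequence. Summation by parts and Doob's inequality give a constant $C$, depending on the chain, with
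\begin{equation}\label{eq:poisson}
\Eb\sup_N\Bigl|\sum_{n<N}\gamma(n)(c_n-\bar c)\Bigr|^2\le C\sum_n\gamma(n)^2 .
\end{equation}
In both parts we start with $w_a=0$ for $a\ne1$. These weights stay zero: the gradient of $Q$ vanishes at state $0$, and at all other states an action $a\ne1$ has $\delta_n=0$.

(a) Step $n$ multiplies $w_1$ by $1+\gamma(n)(c_n-\lambda)\ge\frac12$. So action $1$ remains greedy. Taking logarithms and using \eqref{eq:poisson} gives $\log\|\theta_n\|=(\bar c-\lambda)t_n+O(1)$ a.s.

(b) Start with $u=w_1=s_0>0$, where $s_0^2\ge8\lambda/\bar c$. As long as these two weights are positive, action $1$ is greedy, and they have a common value $s_n$ obeying
\[
s_{n+1}=s_n\bigl(1+\gamma(n)(c_ns_n^2-\lambda)\bigr).
\]
We may assume $M>s_0$. Let $\tau$ be the first exit time of $s_n$ from $[s_0/2,M]$. For small $\gamma(0)$, we have $s_n>0$ up to and including time $\tau$. For $n<\tau$,
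\[
s_{n+1}^{-2}=s_n^{-2}+2\gamma(n)(\lambda s_n^{-2}-c_n)+O(\gamma(n)^2),\qquad \lambda s_n^{-2}\le\bar c/2 .
\]
By \eqref{eq:poisson}, $0<s_N^{-2}\le s_0^{-2}-\bar c\,t_N+o(1)$ uniformly in $N\le\tau$, where the error tends to zero in probability as $\sum\gamma(n)^2\to0$. So with probability tending to one, $\tau$ is finite, $t_\tau\le t^*:=1+1/(\bar cs_0^2)$, and $s_\tau>s_0/2$. The last inequality forces $s_\tau>M$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

After decreasing $\Delta$, we may assume that $\langle\nabla\Phi,V\rangle+\Delta\|\nabla\Phi\|<0$ on $\{\Phi=0\}$. A \emph{loop} is a finite list of states $y_i$ with rewards $r_i$, read cyclically, whose first state is $0$. States may repeat for now. The \emph{field} of the loop is
\[
G(\theta)=(G_u,G_w)=\sum_i\bigl(r_i+\alpha Q(y_{i+1};\theta)-Q(y_i;\theta)\bigr)\nabla_\theta Q(y_i;\theta).
\]
All loops begin at the same state, so concatenating loops adds their fields.

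\emph{Step 1: approximating $V$ up to a gradient.} The function $\varphi_0$ is constant. At $w=\one$, the loop $(0,y,y')$ with zero rewards therefore has
\[
G_u=(\alpha\varphi_{y'}-\varphi_y)\nabla\varphi_y+(\alpha\varphi_0-\varphi_{y'})\nabla\varphi_{y'}.
\]
This is $\alpha\varphi_{y'}\nabla\varphi_y$ plus the gradient of a smooth function. By the product rule, the loop $(0,y',y)$ gives $-\alpha\varphi_{y'}\nabla\varphi_y$ plus such a gradient.

Write $V$ as the sum of its components times the gradients of the coordinate functions. By Lemma~\ref{lem:dense}(a), some rational linear combination $\widetilde V$ of the fields $\varphi_{y'}\nabla\varphi_y$ satisfies $\|\widetilde V-V\|<\Delta/3$ on $U$. Clearing denominators and concatenating, we obtain a loop with $G_u(\cdot,\one)=A\widetilde V+\nabla\Psi$, where $A>0$ and $\Psi$ is smooth.

\emph{Step 2: cancelling the gradient by rewards.} By Lemma~\ref{lem:dense}(a), there are finitely many states $y_j$ and numbers $\varrho_j$ with $\|\nabla\Psi+\sum_j\varrho_j\nabla\varphi_{y_j}\|<A\Delta/3$ on $U$. Concatenate $N_1$ copies of the loop of Step 1 with the loops $(0,y_j)$, where $y_j$ has reward $N_1\varrho_j$ and $0$ has reward zero. For the result,
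\[
G_u(\cdot,\one)=N_1\Bigl(A\widetilde V+\nabla\Psi+\sum_j\varrho_j\nabla\varphi_{y_j}\Bigr)+\sum_j(\alpha\varphi_0-\varphi_{y_j})\nabla\varphi_{y_j}.
\]
The last sum does not depend on $N_1$. Fix $N_1$ so large that
\begin{equation}\label{eq:uapprox}
\|G_u/(N_1A)-V\|<\Delta
\end{equation}
on $U\times\{\one\}$. By continuity, \eqref{eq:uapprox} holds on $U\times\mathcal B$ for every sufficiently small ball $\mathcal B$ centered at $\one$.

\emph{Step 3: holding $w$ in place.} By Lemma~\ref{lem:dense}(b), there is a loop of states $(0,s_j)$ for which the vectors $E_j=\nabla_wQ((0,s_j);u,\one)$ span $\Rb^{L+1}$. Choose its rewards so that all its temporal differences vanish at $w=\one$. Its field has the form $(0,F(w))$ with $F(\one)=0$. For $z\ne0$, the Jacobian $F'(\one)$ satisfies
\[
\langle z,F'(\one)z\rangle=\sum_j\langle E_j,z\rangle\langle\alpha E_{j+1}-E_j,z\rangle\le-(1-\alpha)\sum_j\langle E_j,z\rangle^2<0 .
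\]
Fix $\mathcal B$ so small that \eqref{eq:uapprox} holds on $\Ki$ and $\langle w-\one,F(w)\rangle<0$ on $\partial\mathcal B$. Append sufficiently many copies of this loop to the loop of Step 2. This leaves $G_u$ unchanged and ensures
\begin{equation}\label{eq:inward}
\langle w-\one,G_w\rangle<0\quad\text{on }U\times\partial\mathcal B .
\end{equation}

\emph{Step 4: the MDP.} Let $M$ be the length of the final loop, and put $c=N_1A/M$. The inequalities \eqref{eq:uapprox} and \eqref{eq:inward} are strict on compact sets. They therefore survive a small perturbation that makes all $M$ states distinct. The perturbed list defines a deterministic MDP, with $\bar g=G/M-\lambda\theta$. For small $\lambda$, both inequalities also hold with $M\bar g$ in place of $G$. This proves (a).

\emph{Step 5: the iterates.} In this step, constants may depend on the MDP and on the function $f$ below. Let $\gamma(0)\le1$, let $f$ be a $C^2$ function of $\theta$, and suppose that $\theta_m,\dots,\theta_{N-1}\in\Ki$. Put $Y_n(\theta)=\sum_{j<n}\langle\nabla f,g_j-\bar g\rangle(\theta)$, where $g_j$ is $g$ evaluated at the state visited at time $j$. The sequence $Y_n$ is $M$-periodic, so it is bounded and Lipschitz on bounded sets, uniformly in $n$. Taylor's formula gives
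\begin{multline*}
f(\theta_{n+1})-f(\theta_n)=\gamma(n)\langle\nabla f,\bar g\rangle(\theta_n)+\gamma(n+1)Y_{n+1}(\theta_{n+1})-\gamma(n)Y_n(\theta_n)\\
+O\bigl(\gamma(n)^2+\gamma(n)-\gamma(n+1)\bigr).
\end{multline*}
Summing over $n$, we obtain
\begin{equation}\label{eq:track}
\Bigl|f(\theta_N)-f(\theta_m)-\sum_{n=m}^{N-1}\gamma(n)\langle\nabla f,\bar g\rangle(\theta_n)\Bigr|\le C\Bigl(\gamma(m)+\sum_{n\ge m}\gamma(n)^2\Bigr).
\end{equation}

Let $f_1=\Phi(u)$, and let $f_2$ be $\|w-\one\|^2$ minus the squared radius of $\mathcal B$. Then $\Ki=\{f_1\le0,\ f_2\le0\}$. By (a), the choice of $\Delta$ and \eqref{eq:inward}, we have $\langle\nabla f_i,\bar g\rangle<0$ on $\Ki\cap\{f_i=0\}$. By compactness, there is $\zeta>0$ such that, for $i=1,2$, both $f_i(\theta_0)\le-\zeta$ and $\langle\nabla f_i,\bar g\rangle\le0$ on $\Ki\cap\{f_i\ge-\zeta\}$.

Suppose that the iterates first leave $\Ki$ at time $N$, with $f_i(\theta_N)>0$. Let $m<N$ be the last index with $f_i(\theta_m)\le-\zeta$. The terms of the sum in \eqref{eq:track} with $n>m$ are nonpositive, so
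\[
f_i(\theta_N)\le-\zeta+C\Bigl(\gamma(0)+\sum_n\gamma(n)^2\Bigr).
\]
The right side is negative when $\sum\gamma(n)^2$ is small, a contradiction. Hence the iterates remain in $\Ki$. Applying \eqref{eq:track} to the coordinates of $u$ and using (a) proves (b). \qed

\end{document}
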